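\documentclass[12pt,oneside]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[utf8]{inputenc}
\usepackage{natbib}

\begin{document}

\title{Qualified Majorities and Random Paths to Popular Matchings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study a market in which small groups of agents reallocate commonly owned houses by vote, and an exchange passes if more than a share $\theta\in[1/2,1)$ of the affected agents gain. Agents strictly rank all houses, there are at least as many houses as agents, and an exchange may leave an agent unmatched. Under simple majority this market is known to converge to a popular matching if there is one. We ask what happens under a qualified majority.

Our positive results hold for every quota $\theta<3/4$, and for every higher quota once the number of houses reaches a bound that depends only on $\theta$. If some matching is undefeated at the quota, then from any initial matching the market converges to such a matching with probability one, and for a fixed quota there is a path of quadratic length. If every matching is defeated, then the market has a unique stationary distribution, whose support contains all Pareto efficient matchings.

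For $\theta\geq 2/3$ convergence depends on logrolling: it can fail if unrelated trades may not be put to a joint vote.
\end{abstract}

\maketitle

\section{Introduction}

A community that owns apartments or offices may let its members reallocate them by vote. If a simple majority is enough, then any two members can overrule a third, and often no allocation survives every vote. The usual remedy is a qualified majority. A higher quota makes more allocations stable, but it also forbids many of the exchanges that could lead to them. Can the members still get to a stable allocation? Example~1 shows the difficulty.

\medskip

\textbf{Example 1.} Six agents have the preferences in Table~1 over six houses $a,\ldots,f$. The omitted entries are arbitrary. An exchange passes if more than two thirds of the affected agents gain, so it takes three agents to overrule one.

\begin{center}
Table 1. Preference profile and matching $\mu_0$ \\* \vskip 1mm
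\begin{tabular}{|c|c|c|c|c|c|}
\hline
1 & 2 & 3 & 4 & 5 & 6\\
\hline
a & a & a & \underline{a} & \underline{f} & f\\
b & b & \underline{b} & b & c & \underline{e}\\
c & \underline{c} & c & c & & \\
\underline{d} & e & d & e & & \\
\hline
\end{tabular}
\end{center}
\medskip

No exchange passes against $\mu^*=(1b,2a,3d,4e,5c,6f)$. Suppose, however, that the market starts at $\mu_0$. Agents 1, 2 and 3 can each move up by one house at the expense of agent~4. Then agents 4, 1 and 2 can do the same to agent~3, and so on. Agent~6 wants house $f$, but he cannot assemble a trading chain long enough to overrule agent~5. As long as each vote concerns a single trading chain or cycle, the first four agents pass $a,b,c$ around forever.

Under simple majority there are no such traps. \citet{KN19} show that if a popular matching exists, then majority exchanges within triples of agents lead to one from any initial matching. Their proof uses the fact that a popular matching gives each agent one of two houses that are known in advance. This is no longer true for a quota of two thirds or more, and Example~1 suggests that convergence is lost too.

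We show that it is not. A group that votes on a new matching may include several unrelated trades in one proposal, a practice known as \textbf{logrolling}. An agent who has just lost his house gains even from a poor vacant house, and later gains again from a better one. He can thus support two proposals where a direct move would have supported only one. In a market that keeps cycling these additional votes accumulate, until they suffice to take a house away from anyone.

We obtain three results. Throughout, agents strictly rank all houses and there are at least as many houses as agents. For quotas of $3/4$ or more, the first two results also need a minimum number of houses that depends only on the quota. For the quota $3/4$ this number is nine.

The first result is a dichotomy (Theorem~2). From any matching, exchanges in small groups can reach an undefeated matching, or else they can reach \emph{every} Pareto efficient matching. For a fixed quota the number of exchanges is at most quadratic in the number of agents. Undefeated matchings are Pareto efficient, so a random market converges whenever one exists (Corollary~1).

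The second result concerns problems in which every matching is defeated (Theorem~3). The market then has a unique stationary distribution, and it visits every Pareto efficient matching infinitely often. \citet{KN19} ask whether the simple majority market has a limiting distribution that could be used to rank matchings. Our result shows that the long-run frequencies do not depend on the initial matching.

The third result shows that logrolling is needed for convergence at every quota of $2/3$ or more (Theorem~4). At lower quotas it is not needed.

After a review of related work, section 2 sets up the model. Section 3 gives the dichotomy and the convergence result, section 4 treats markets with no undefeated matching, and section 5 treats markets without logrolling. Section 6 concludes, and the appendix contains the proofs.

\subsection{Background on popularity and paths to stability}

Popularity is due to \citet{G75}, and \citet{AIKM07} characterize popular matchings in house allocation. The matchings that survive a qualified majority are those with a bounded \emph{unpopularity factor}, a notion introduced by \citet{M08}. He expresses this factor through chains of envy and shows that minimizing it is NP-hard. \citet{HKMN11} construct matchings of bounded unpopularity in successive stages. These papers evaluate or compute matchings, and do not ask whether voting can reach them.

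The study of random paths begins with \citet{RV90} for marriage markets. It was extended to roommates by \citet{DMX04}, and \citet{KCT26} find paths to the exclusion core in object allocation. For simple majority votes among all agents, \citet{AK10} show that two votes suffice to reach a popular matching if there is one. With two-sided preferences such a path need not exist; see \citet{BHHKW15} and \citet{K26}. The closest result to ours is Theorem~3 of \citet{KN19}, which gives Corollary~1 for quotas below $2/3$, with a better constant. We know of no earlier result of this kind for quotas in $[2/3,1)$.

Theorems 2 and 3 are in the spirit of \citet{McK76}, who shows that majority cycles in spatial voting can lead anywhere. For house allocation with $n$ agents and $n$ houses, \citet{BCDLS26} prove that the top cycle contains all Pareto efficient matchings, and that for $n\geq5$ it contains at most two matchings or all but at most two. Their paths may use tied votes, while each of our steps wins by a qualified majority. On the other hand, they keep all agents matched and we do not, so neither result contains the other.

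\section{The Model}

A \textbf{problem} consists of a set $I$ of $n$ agents, a set $H$ of $m\geq n$ houses, and for each agent $i$ a strict ranking $\succ_i$ of $H\cup\{\emptyset\}$ in which being unmatched, $\emptyset$, comes last. A \textbf{matching} $\mu$ gives each agent a house or $\emptyset$, and gives no house to two agents. A house that nobody holds is \textbf{vacant}.

When $\mu$ is replaced by another matching $\mu'$, agent $i$ is a \textbf{winner} if $\mu'(i)\succ_i\mu(i)$ and a \textbf{loser} if $\mu(i)\succ_i\mu'(i)$. Winners and losers are the \textbf{participants}. Fix a \textbf{quota} $\theta\in[1/2,1)$. The replacement is a \textbf{$\theta$-exchange} if the share of winners among the participants exceeds $\theta$. A matching is \textbf{$\theta$-popular} if it admits no $\theta$-exchange. For $\theta=1/2$ this is ordinary popularity.

Let $r$ be the least number of winners who overrule one loser:
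\[
r=\left\lfloor\frac1{1-\theta}\right\rfloor\geq 2,\qquad\text{so that}\qquad \frac{r-1}{r}\leq\theta<\frac r{r+1}.
\]
A \textbf{local exchange} is a $\theta$-exchange with at most $r+1$ participants. It has either no loser, or one loser and exactly $r$ winners. For $\theta<2/3$ we have $r=2$, and these are exactly the local popular exchanges of \citet{KN19}. As in their definition, participants may take vacant houses, the loser may become unmatched, and the trades need not be related to each other.

The \textbf{envy graph} of $\mu$ has an arc from $i$ to $j$ if $\mu(j)\succ_i\mu(i)$. It is well known that $\mu$ is Pareto efficient if and only if this graph is acyclic and nobody prefers a vacant house to his assignment. In particular, a Pareto efficient matching leaves nobody unmatched. In such a matching, the \textbf{level} $\ell_\mu(i)$ is the number of arcs in a longest path that starts at $i$.

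The following characterization is essentially that of \citet{M08}. We include its short proof in the appendix.

\medskip

\noindent\textbf{Theorem 1.} For a matching $\mu$ the following are equivalent:
\begin{enumerate}
\item $\mu$ is $\theta$-popular;
\item $\mu$ admits no local exchange;
\item $\mu$ is Pareto efficient and every agent has level at most $r-1$.
\end{enumerate}

\medskip

In Example 1 we have $r=3$. In $\mu^*$ agents 2 and 6 have level 0, agents 1 and 5 have level~1, and agents 3 and 4 have level~2. Hence $\mu^*$ is $2/3$-popular. In $\mu_0$ agent 1 has level~3.

Put $T=r(r+1)/2$. Our positive results assume that
\begin{equation}
\theta<3/4\qquad\text{or}\qquad m\geq T-1. \tag{$*$}
\end{equation}

\section{The Algorithm and Random Paths to $\theta$-Popular Matchings}

The algorithm is given an initial matching and an arbitrary Pareto efficient target. It arrives at the target unless it meets a $\theta$-popular matching on the way. It has three parts.

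The first part tries to reduce the levels of the agents. An agent of level $r$ starts a chain in which $r$ agents move up and an agent of level 0 loses his house. That agent starts the next chain, and so on. If this process stops soon, the levels can be reduced. Otherwise we have a long sequence of chains at our disposal.

The second part runs such a sequence with delays. The unmatched agent does not enter his chain directly, but first takes a poor vacant house. His postponed move supplies a vote for the next exchange, which lets one more agent postpone his move. After $r$ chains there are $r$ postponed moves, and together they can take the house of any other agent. We use this to reach a matching in which only $r$ agents have houses.

The third part replaces these $r$ agents, one at a time, with agents who do well in the target. The new agents supply votes by climbing their rankings from the bottom as slowly as possible. Condition $(*)$ ensures that none of them climbs past his target house.

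Table~2 shows the effect of a delay in Example~1, where one delay happens to be enough. In the second exchange agent 4 takes the vacant house $d$ instead of $c$, and so supports an unrelated trade by agents 1 and~2. In the third exchange he gains again, and agent 5 is overruled.

\begin{center}
Table 2. A path from $\mu_0$ to $\mu^*$ in Example 1 \\* \vskip 1mm
\begin{tabular}{|c|cccccc|c|c|}
\hline
 & 1 & 2 & 3 & 4 & 5 & 6 & winners & loser\\
\hline
$\mu_0$ & d & c & b & a & f & e & & \\
$\mu_1$ & c & b & a & $\emptyset$ & f & e & 1, 2, 3 & 4\\
$\mu_2$ & b & a & $\emptyset$ & d & f & e & 1, 2, 4 & 3\\
$\mu^*$ & b & a & d & e & c & f & 3, 4, 6 & 5\\
\hline
\end{tabular}
\end{center}
\medskip

We can now state the main result.

\medskip

\noindent\textbf{Theorem 2.} For each quota $\theta\in[1/2,1)$ there is a constant $C_\theta$ with the following property. In each problem that satisfies $(*)$, and for each initial matching $\mu_0$, at least one of two statements holds:
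\begin{enumerate}
\item some $\theta$-popular matching can be reached from $\mu_0$ by at most $C_\theta n^2$ local exchanges;
\item every Pareto efficient matching can be reached from $\mu_0$ by at most $C_\theta n^2$ local exchanges.
\end{enumerate}

\medskip

A \textbf{$\theta$-market} is a time-homogeneous Markov chain on the set of all matchings in which each local exchange has positive probability, and the matching changes only by $\theta$-exchanges. Exchanges in larger groups may be allowed or forbidden.

If a $\theta$-popular matching exists, then it is Pareto efficient, so statement (2) implies statement~(1). The $\theta$-popular matchings are the absorbing states of a $\theta$-market. A finite chain that can reach an absorbing state from every state is absorbed with probability one. This gives the convergence result.

\medskip

\noindent\textbf{Corollary 1.} Let $(*)$ hold and let a $\theta$-popular matching exist. Then from any initial matching at most $C_\theta n^2$ local exchanges lead to a $\theta$-popular matching, and every $\theta$-market converges to a $\theta$-popular matching with probability one.

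\section{Markets without $\theta$-Popular Matchings}

If no matching is $\theta$-popular, the market never stops. One might expect the unrest to stay within a few groups of competing agents, so that the houses of the others depend forever on the initial matching. The dichotomy rules this out.

\medskip

\noindent\textbf{Theorem 3.} Let $(*)$ hold and let no $\theta$-popular matching exist. Then every $\theta$-market has exactly one recurrent class, and hence a unique stationary distribution. This class contains
\begin{enumerate}
\item every Pareto efficient matching;
\item if $n\geq r+2$, all but a share of at most $(r-1)(T-2)/m$ of the matchings that leave nobody unmatched.
\end{enumerate}

\medskip

If the market also stays in place with positive probability, then it is aperiodic, and its distribution converges to the same limit from every initial matching.

When all $\theta$-exchanges are allowed, the recurrent matchings form the Schwartz set of the quota rule on the set of all matchings. \citet{KN19} mention the Schwartz set as a possible substitute for popularity. Under $(*)$ it equals the set of $\theta$-popular matchings when that set is nonempty. Otherwise, in a large market, it excludes almost none of the matchings that house everyone.

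\section{Markets without Logrolling}

An exchange is \textbf{connected} if it is a single trading chain or cycle. Formally, its participants cannot be split into two nonempty groups so that the old and new houses of one group are disjoint from the old and new houses of the other. In Table~2 only the second exchange is not connected.

The algorithm of \citet[proof of Theorem~3]{KN19} uses only connected exchanges, and it keeps all agents matched if they are matched initially. Thus for $\theta<2/3$ convergence needs neither logrolling nor unmatched agents. For every higher quota it needs both.

\medskip

\noindent\textbf{Theorem 4.} Let $2/3\leq\theta<1$ and $n\geq r+3$. There is a problem with $n$ agents and $n$ houses that has a $\theta$-popular matching, and a Pareto efficient matching $\mu_0$ from which no $\theta$-popular matching can be reached
\begin{enumerate}
\item by connected $\theta$-exchanges of any size, or
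\item by $\theta$-exchanges of any size that keep all agents matched.
\end{enumerate}

\medskip

The same example shows that for $\theta\geq2/3$ Corollary~1 does not extend to short preference lists, under which an agent cannot be given a house that he has not listed. We check this after the proof.

\section{Conclusions}

Under condition $(*)$, raising the quota does not prevent a decentralized market from finding a stable outcome. Any cycle that the market cannot otherwise leave generates enough votes to reach every efficient matching. From two thirds upwards this depends on the procedure: a rule that admits only one trading chain or cycle per vote can keep the market cycling forever.

Two questions remain open. We do not know whether Corollary~1 holds when $\theta\geq3/4$ and $m<T-1$. For each quota this leaves finitely many problems, and the bound on $m$ is used only in the third part of the algorithm. We also do not know whether $C_\theta$ can be made polynomial in $r$. The constant in our proof is very large. Finally, our bounds concern the length of a path, and not the time that a random market takes to find one.

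\bigskip

{\bf\large APPENDIX}

\medskip

Below, ``reach'' means reach by local exchanges, and the constants in $O(\cdot)$ depend only on~$r$.

\medskip

\noindent\textbf{Lemma 1.} If every agent weakly prefers $\mu'$ to $\mu$, then $\mu'$ can be reached from $\mu$ in at most $n$ exchanges.

\medskip

\textsl{Proof.} Call agent $i$ unsettled if his current assignment is not $\mu'(i)$. If $\mu'(i)$ is vacant for some unsettled $i$, he takes it. Otherwise let each unsettled $i$ point to the holder of $\mu'(i)$, who is also unsettled. The pointers contain a cycle. If it has at most $r+1$ agents, they trade along it. If it is longer, then $r$ consecutive agents take their $\mu'$-houses and the next agent becomes unmatched. Each of these steps is a local exchange and reduces the number of unsettled agents. After each step everyone still weakly prefers $\mu'$. \hfill$\blacksquare$

\medskip

\textsl{Proof of Theorem 1.} Clearly (1) implies (2). Assume (2). By Lemma~1, $\mu$ is Pareto efficient. Suppose the envy graph had a path with $r$ arcs. Then each of its first $r$ agents could take the house of the next, leaving the last agent unmatched, and this is a local exchange. Hence (3) holds.

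Assume (3) and let $\mu'\neq\mu$. The new house of a winner is not vacant in $\mu$, so let him point to its holder in $\mu$, who is a participant. Different winners point to different agents, and each pointer is an arc of the envy graph. Hence the pointers form disjoint paths, each with at most $r-1$ winners followed by one loser. The share of winners is therefore at most $(r-1)/r\leq\theta$. \hfill$\blacksquare$

\medskip

The proof of Theorem 2 uses three more lemmas. Lemma~2 describes the delays. Lemma~3 describes a configuration from which the target can be reached, and Lemma~4 shows how to get to that configuration.

Let $L_0,\ldots,L_{r-1}$ be disjoint sets of houses, called \textbf{layers}. A \textbf{round} is a local exchange from $\nu$ to $\nu'$ with participants $y_0,\ldots,y_r$ such that:
\begin{itemize}
\item $\nu(y_d)\in L_d$ for $d<r$, and $\nu(y_r)=\emptyset$;
\item $\nu'(y_0)=\emptyset$, and for $d\geq1$ agent $y_d$ is a winner with $\nu'(y_d)\in L_{d-1}$;
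\item some vacant house outside the layers, called the \emph{waiting house}, is worse for $y_r$ than $\nu'(y_r)$.
\end{itemize}

\medskip

\noindent\textbf{Lemma 2.} Let $r$ consecutive rounds lead from $\nu_0$ through $\nu_1,\ldots,\nu_{r-1}$ to $\nu_r$. Let agent $j$ be matched in $\nu_r$ and not be a winner of the last round. Then the matching obtained from $\nu_r$ by making $j$ unmatched can be reached from $\nu_0$ in $r+1$ exchanges.

\medskip

\textsl{Proof.} Let $y^t_0,\ldots,y^t_r$ be the participants of round $t$, and let $w_t$ be its waiting house. For $t=1,\ldots,r$, obtain $\pi_t$ from $\nu_{t-1}$ by setting
\[
\pi_t(y_0^t)=\emptyset,\qquad \pi_t(y_d^t)=\nu_t(y_d^t)\ \text{ for } 1\leq d\leq r-t,\qquad \pi_t(y_r^t)=w_t .
\]
This is a matching, because in $\nu_{t-1}$ the house $\nu_t(y_d^t)$ is vacant or is held by $y^t_{d-1}$, who leaves it. The matchings $\pi_t$ and $\nu_t$ differ exactly for the $t$ agents $y^t_{r-t+1},\ldots,y^t_r$, whom we call delayed. They strictly prefer $\nu_t$, where they hold houses in $L_{r-t},\ldots,L_{r-1}$.

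The step from $\nu_0$ to $\pi_1$ has winners $y_1^1,\ldots,y_r^1$ and loser $y_0^1$. For $t<r$ consider the step from $\pi_t$ to $\pi_{t+1}$. In $\nu_t$ the agents $y_0^{t+1},\ldots,y_{r-t-1}^{t+1}$ hold houses in $L_0,\ldots,L_{r-t-1}$, and $y_r^{t+1}$ is unmatched. So none of them is delayed in $\pi_t$. The only loser is $y_0^{t+1}$. The winners are the $t$ delayed agents, the $r-t-1$ agents $y_1^{t+1},\ldots,y_{r-t-1}^{t+1}$, and $y_r^{t+1}$. There are $r$ of them, so the step is a local exchange.

In $\pi_r$ the delayed agents are the $r$ winners of the last round. In one more exchange they take their $\nu_r$-houses and $j$ becomes unmatched. \hfill$\blacksquare$

\medskip

Given the layers, a \textbf{ladder} of agent $x$ is a sequence of houses $g_0(x)\succ_x\cdots\succ_x g_r(x)$ with $g_d(x)\in L_d$ for $d<r$ and $g_r(x)$ outside the layers. Agent $x$ is \emph{on step $d$} if he holds $g_d(x)$. A matching is a \textbf{carousel} if there are layers and a set $A$ of agents, each with a ladder, such that:
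\begin{itemize}
\item[(C1)] for each $x\in A$ the house $g_r(x)$ is vacant, and for each $d<r$ the house $g_d(x)$ is vacant or is held by a member of $A$ who is on step $d$;
\item[(C2)] for each $d<r$ some member of $A$ is on step $d$, and some member of $A$ is unmatched.
\end{itemize}
For distinct agents $y_0,\ldots,y_r$ with ladders, let $[y_0,\ldots,y_r]$ denote the matching in which $y_d$ is on step $d$ for each $d<r$, while $y_r$ and all other agents are unmatched.

The \textbf{position} of house $h$ for agent $x$ is the number of houses that he ranks weakly below~$h$. His worst house has position 1, and $\emptyset$ has position 0. A matching is \textbf{admissible} if it leaves nobody unmatched and there are distinct agents $x_1,\ldots,x_{r-1}$ such that the house of $x_t$ has position at least $T-t$ for him.

\medskip

\noindent\textbf{Lemma 3.} Let $\nu$ be a carousel.
\begin{itemize}
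\item[i)] There are $r+1$ members of $A$ such that, for every ordering $y_0,\ldots,y_r$ of them, $[y_0,\ldots,y_r]$ can be reached from $\nu$ in $O(n)$ exchanges.
\item[ii)] If $n\geq r+2$, every admissible matching can be reached from $\nu$ in $O(n)$ exchanges.
\end{itemize}

\medskip

\textsl{Proof.} Statement i) Every carousel admits the following round. Let $y_r$ be an unmatched member of $A$. For $d=r-1,\ldots,0$, let $y_d$ be the holder of $g_d(y_{d+1})$ if this house is occupied, and any member of $A$ on step $d$ otherwise. Give $g_d(y_{d+1})$ to $y_{d+1}$ for each $d<r$, and make $y_0$ unmatched. The waiting house is $g_r(y_r)$. The result is a carousel with the same ladders and the same number of matched agents.

If more than $r$ agents are matched, apply Lemma~2 to $r$ such rounds and to any matched agent $j$ who is not a winner of the last one. Making $j$ unmatched preserves (C1), and the participants of the last round witness (C2). So $r+1$ exchanges give a carousel with one matched agent fewer. After at most $(r+1)n$ exchanges exactly $r$ agents are matched, and the matching has the form $[y_0,\ldots,y_r]$ with all $y_d\in A$.

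It remains to reorder these agents. One round gives the cyclic shift $[y_1,\ldots,y_r,y_0]$. There is also a second operation, made of two exchanges. In the first, $y_1,\ldots,y_{r-1}$ each move up one step, $y_r$ takes step $r$, and the loser $y_0$ takes step $r-1$. In the second, $y_1$ becomes unmatched and the other $r$ agents each move up one step. This gives
\[
[y_2,\ldots,y_{r-1},y_0,y_r,y_1],\qquad\text{while two shifts give}\qquad [y_2,\ldots,y_{r-1},y_r,y_0,y_1].
\]
These differ by a transposition of adjacent places. A cyclic shift and an adjacent transposition generate the symmetric group, and in a finite group inverses are positive powers. Hence the two operations produce every ordering, in at most $2\,(r+1)!$ exchanges.

Statement ii) Let $\mu^*$ be admissible, with agents $x_1,\ldots,x_{r-1}$. In particular $m\geq T-1$. List the $r+1$ agents from statement i), starting with those among $x_1,\ldots,x_{r-1}$ in order of index. Reach the matching in which the first agent on the list is unmatched and the $k$-th is on step $k-2$ for $k\geq2$. Then each $x_t$ is unmatched or is on a step $d\leq t-2$. Call each of the $r$ matched agents an incumbent until he first becomes unmatched.

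For $s=1,\ldots,r-1$ make the following exchange. The incumbent on step 0 becomes unmatched, and the other $r-s$ incumbents each move up one step. Then, for $t=1,\ldots,s$ in turn, $x_t$ receives his worst house among those that are better than his current assignment and have not yet been given out in this exchange.

The incumbent who starts on step $d$ loses his house in exchange $d+1$. So just before exchange $s$, none of $x_1,\ldots,x_s$ is an incumbent and $x_s$ is unmatched. Every matched agent is reassigned, so the result is a matching. There are $(r-s)+s=r$ winners and one loser.

When $x_t$ is served in exchange $s$, exactly $(r-s)+(t-1)$ houses have been given out. His position therefore rises by at most $r-s+t$. Over all these exchanges it rises from 0 to at most
\[
\sum_{s=t}^{r-1}(r-s+t)=T-\frac{t(t+1)}2 .
\]
This is at most $m$, so the required house always exists. The bound equals $T-t$ for $t=1$ and is less than $T-t$ for $t\geq2$. Hence after exchange $r-1$ agent $x_1$ weakly prefers his $\mu^*$-house, and $x_2,\ldots,x_{r-1}$ strictly prefer theirs.

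At this point only $x_1,\ldots,x_{r-1}$ and one incumbent are matched, so at least two agents are unmatched. In the next exchange the incumbent becomes unmatched. The $r-1$ or $r-2$ agents $x_t$ who do not yet hold their $\mu^*$-houses take them. One or two previously unmatched agents, respectively, take theirs as well, so there are $r$ winners. Now every matched agent holds his $\mu^*$-house, and the others take theirs one at a time. \hfill$\blacksquare$

\medskip

For a Pareto efficient matching $\mu$ put
\[
\Psi(\mu)=\sum_{i\in I}\min\{\ell_\mu(i),r\}\leq rn .
\]
The repeated displacement in the next proof extends the second part of the algorithm of \citet{KN19}, and resembles insertion in cuckoo hashing \citep{PR04}. The observation that a periodic run takes each participant through all his states is familiar from rotor walks \citep{PDDK96}.

\medskip

\noindent\textbf{Lemma 4.} Let $\mu$ be Pareto efficient and not $\theta$-popular. Then $O(n)$ exchanges lead from $\mu$ to a Pareto efficient matching $\mu'$ with $\Psi(\mu')<\Psi(\mu)$, or to a carousel. If $n=r+1$, the carousel can be chosen so that $A=I$ and, for each $d<r$, the house $g_d(x)$ is the same for all agents and is everyone's $(d+1)$-th choice.

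\medskip

\textsl{Proof.} For $d<r$ let $L_d$ be the set of houses held in $\mu$ by agents of level $d$. Give label $d$ to the houses in $L_d$ and label $r$ to all other houses. By Theorem~1 some agent has level at least $r$. Levels fall by one along a longest path, so all layers are nonempty and some agent $i_0$ has level exactly $r$. For $d<r$ let $b_d(x)$ be the best house of agent $x$ among those with label at least $d$.

Call a matching \emph{sound} if, for each $d<r$, every house $h\in L_d$ is held by an agent $x$ with $h=b_d(x)$. The matching $\mu$ is sound. Call a sound matching \emph{slack} if, for some $d\in\{1,\ldots,r\}$, some agent $x$ holds a house with label $d$ that equals $b_{d-1}(x)$.

\smallskip

\emph{Step 1. It suffices to reach a slack matching or a carousel.} Let $\nu$ be slack, and let $\mu'$ be a Pareto efficient matching that everyone weakly prefers to $\nu$. By Lemma~1 it can be reached from $\nu$ in at most $n$ exchanges. In $\nu$ the holder of a house in $L_d$ prefers to it only houses with smaller labels. By induction on $d$, he keeps his house in $\mu'$ and has level at most $d$ there. In the same way, the agent who makes $\nu$ slack keeps his house, and his level is below its label. So $\Psi(\mu')$ is less than the sum of the labels of the houses occupied in $\mu'$. These are $n$ houses and they include all the layers, so the sum equals $\Psi(\mu)$. This also shows that $\mu$ itself is not slack.

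\smallskip

\emph{Step 2. Insertion.} Let $\nu$ be sound and not slack. Let $z$ be an agent who holds no house in the layers and has $b_{r-1}(z)\in L_{r-1}$. Put $y_r=z$, and for $d=r-1,\ldots,0$ let $y_d$ be the holder of $b_d(y_{d+1})$.

Each $y_d$ with $d<r$ holds a house in $L_d$. This is true for $d=r-1$. If it is true for some $d\geq1$, then $y_d$ holds $b_d(y_d)$. Since $\nu$ is not slack, $b_{d-1}(y_d)$ is a different house, so it is better and lies in $L_{d-1}$.

To \emph{insert} $z$, give $b_d(y_{d+1})$ to $y_{d+1}$ for each $d<r$ and make $y_0$ unmatched. This is a local exchange, and the result is sound. If $z$ was unmatched, it is a round. Indeed, some house is vacant because $m\geq n$. That house has label $r$ by soundness, so it is worse for $z$ than $b_{r-1}(z)$.

Every agent $z$ of level $r$ in $\mu$ has $b_{r-1}(z)\in L_{r-1}$, because he prefers to $\mu(z)$ some house in $L_{r-1}$ and no house with label $r$. So we can insert $i_0$ into $\mu$. Call the result $\nu_0$. It has exactly one unmatched agent. Define $\nu_{t+1}$ by inserting the unmatched agent $z$ of $\nu_t$, unless $\nu_t$ is slack or $b_{r-1}(z)\notin L_{r-1}$. In those two cases the sequence stops at $\nu_t$. Throughout the sequence the house $\mu(i_0)$ is vacant, and all other agents of level at least $r$ in $\mu$ keep their $\mu$-houses.

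Put $K=(r+1)^2$ and $N=r(r+1)K+K$. Let $M=rK$ if $n\geq N$, and $M=N!$ otherwise.

\smallskip

\emph{Step 3. The sequence stops at $\nu_t$ with $t<M$.} Move to $\nu_t$. If it is slack we are done. Otherwise let $z$ be its unmatched agent, so that $h=b_{r-1}(z)$ has label $r$. We give $h$ to $z$ while keeping the matching sound, which makes it slack.

If $h$ is vacant, $z$ takes it. Otherwise $h=\mu(u_1)$ for an agent $u_1$ of level at least $r$ in~$\mu$. Take a path $u_1,\ldots,u_s$ in the envy graph of $\mu$ along which the levels fall by one down to $\ell_\mu(u_s)=r$. If $u_s=i_0$, then $\mu(u_s)$ is already vacant. If not, insert $u_s$, which vacates it. Now $u_{s-1},\ldots,u_1$ in turn take the houses $\mu(u_s),\ldots,\mu(u_2)$, and then $z$ takes $h$. From $\nu_t$ this needs at most $n+1$ exchanges.

\smallskip

\emph{Step 4. The matching $\nu_M$ is defined and $n\geq N$.} The first $rK$ rounds have at most $r(r+1)K$ participants in total. So there are $K$ agents who take part in none of them, and these agents are matched. The rounds remain rounds if some of these agents are made unmatched. Starting from $\nu_0$, split the rounds into $K$ consecutive blocks of $r$ and apply Lemma~2 to each block, each time making one of the $K$ agents unmatched.

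We now have at least $K$ unmatched agents and at least $K$ vacant houses. Let $A$ consist of $r+1$ unmatched agents, and reserve for them disjoint sets of $r+1$ vacant houses each. Let $g_0(x)\succ_x\cdots\succ_x g_r(x)$ be the houses reserved for $x$, and take the sets $\{g_d(x):x\in A\}$, $d<r$, as new layers. Let $r$ different members of $A$ take steps $0,\ldots,r-1$, one at a time. The result is a carousel.

\smallskip

\emph{Step 5. The matching $\nu_M$ is defined and $n<N$.} The matchings $\nu_t$ differ only in how a fixed set of agents is spread over the houses of the layers and one unmatched place. There are at most $n!$ of them, so $\nu_p=\nu_q$ for some $p<q\leq M$. Move to $\nu_p$, and let $A$ be the set of participants of rounds $p+1,\ldots,q$.

Each time an agent participates, he advances one place along the cycle
\[
\emptyset\to L_{r-1}\to\cdots\to L_0\to\emptyset .
\]
Each $x\in A$ ends where he started, so he goes through the whole cycle. Thus for each $d<r$ he receives $b_d(x)$ in one of these rounds, and $b_d(x)\in L_d$. The houses $g_d(x)=b_d(x)$ for $d<r$ and $g_r(x)=\mu(i_0)$ therefore form a ladder.

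For $d<r$ the house $g_d(x)$ changes hands in these rounds, so its holder in $\nu_p$ belongs to $A$. By soundness he is on step $d$. This gives (C1), and the participants of round $p+1$ witness (C2). Hence $\nu_p$ is a carousel.

Finally, if $n=r+1$, then $n<N$, so a carousel arises only in this step. In that case $A=I$ and each layer is a single house. So $b_d(x)$ is the same for all agents, and by its definition it is their $(d+1)$-th choice. \hfill$\blacksquare$

\medskip

\textsl{Proof of Theorem 2.} Use Lemma~1 to move from $\mu_0$ to a Pareto efficient matching. Apply Lemma~4 repeatedly. Since $\Psi$ can decrease at most $rn$ times, after $O(n^2)$ exchanges we arrive at a $\theta$-popular matching or at a carousel. In the first case statement (1) holds. In the second case $n\geq r+1$. Let $\mu^*$ be any Pareto efficient matching.

Suppose that $n\geq r+2$. Then $m\geq T-1$. For $\theta\geq3/4$ this is assumed in $(*)$, and for $\theta<3/4$ we have $r\leq3$ and $m\geq r+2\geq T-1$. Order the agents as $x_1,\ldots,x_n$ by nondecreasing level in $\mu^*$. Every house that $x_t$ prefers to his own is held by an earlier agent. So his house has position at least $m-t+1\geq T-t$. Hence $\mu^*$ is admissible, and by Lemma~3~ii) it can be reached in $O(n)$ further exchanges.

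Suppose that $n=r+1$. By Lemma~4 all agents have the same first $r$ choices, and these are the steps $0,\ldots,r-1$ of every ladder. None of these houses is vacant in $\mu^*$, since some agent holds none of them. Let $y_0,\ldots,y_{r-1}$ be their holders in $\mu^*$, and let $y_r$ be the remaining agent. By Lemma~3~i) we can reach $[y_0,\ldots,y_r]$, and then $y_r$ takes $\mu^*(y_r)$. \hfill$\blacksquare$

\medskip

\textsl{Proof of Theorem 3.} Since no matching is $\theta$-popular, the previous proof leads from every matching to a carousel. From there it leads to every Pareto efficient matching and, if $n\geq r+2$, to every admissible matching. So each recurrent class contains all these matchings. Distinct recurrent classes are disjoint, and therefore there is only one.

For statement (2), fix $r-1$ agents and draw uniformly a matching that leaves nobody unmatched. Each of them gets a house of position at most $T-2$ with probability at most $(T-2)/m$. If this happens to none of them, the matching is admissible. \hfill$\blacksquare$

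\medskip

\textsl{Proof of Theorem 4.} Here $r\geq3$. Take agents $1,\ldots,r+1,u,v$ and houses $h_0,\ldots,h_{r-1},d,e,f$. The rankings begin as follows and continue arbitrarily:
\begin{align*}
\text{odd } i\leq r+1&:\ h_0,\ldots,h_{r-1},d; & u&:\ f,h_{r-1};\\
\text{even } i\leq r+1&:\ h_0,\ldots,h_{r-1},e; & v&:\ f,e.
\end{align*}
Add $n-r-3$ further agents, each with a new house that he ranks first. They hold these houses in all the matchings below. For $r=3$ and $n=6$ this is Example~1.

Give $d$ to agent 1, $e$ to agent 2, the houses $h_0,\ldots,h_{r-2}$ to agents $3,\ldots,r+1$, the house $h_{r-1}$ to $u$, and $f$ to $v$. No house is vacant and the envy graph is acyclic. The holder of $h_k$ has level $k$ for $k\leq r-2$, agent $v$ has level 0, and $u$ has level~1. Agents 1 and 2 have level $\max\{r-1,2\}=r-1$. By Theorem~1 this matching is $\theta$-popular.

Let $X$ be the set of matchings in which $u$ holds $f$, $v$ holds $e$, and $h_0,\ldots,h_{r-1}$ are held by $r$ of the agents $1,\ldots,r+1$. The remaining one, call him $z$, holds $d$ or nothing. No matching in $X$ is $\theta$-popular, because $z$ and the holders of $h_{r-1},\ldots,h_0$ form an envy path with $r$ arcs. Let $\mu_0\in X$ give $d$ to agent~1. It is Pareto efficient.

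Consider a $\theta$-exchange from a matching in $X$. Only $r+1$ agents can win: $z$, $v$ and the holders of $h_1,\ldots,h_{r-1}$. With two or more losers the share of winners would be at most $(r+1)/(r+3)\leq(r-1)/r\leq\theta$. So there is at most one loser.

If there is no loser, then the holders of $h_0,\ldots,h_{r-1}$, the further agents, $u$ and $v$ all keep their houses, and the matching stays in $X$.

If there is one loser, then there are at least $r\geq3$ winners, so some holder of a house $h_k$ wins. Among the participants who hold a house $h_k$, the one with the smallest $k$ cannot win, so he is the loser. Hence $u$ and the further agents keep their houses, and then so does $v$. The winners must be exactly $z$ and the holders of $h_1,\ldots,h_{r-1}$. The latter receive $h_0,\ldots,h_{r-2}$, so $z$ receives $h_{r-1}$ or $d$. If he receives $h_{r-1}$, the matching stays in $X$. If he receives $d$, then he was unmatched and $d$ was vacant, so the exchange is not connected.

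Thus every $\theta$-exchange that leaves $X$ is not connected and starts from a matching with an unmatched agent. Both statements follow. \hfill$\blacksquare$

\medskip

For short lists, let agents $1,\ldots,r+1$ list only $h_0,\ldots,h_{r-1}$. Then $z$ cannot receive $d$, so no $\theta$-exchange leaves $X$, and the envy path from $z$ still gives a $\theta$-exchange from each matching in $X$. The first matching in the proof, with agents 1 and 2 unmatched, is still $\theta$-popular by the counting argument in the proof of Theorem~1.

\end{document}
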